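# What K-Means Fits Can Reveal about Small Groups in Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be learned about small latent groups from the K-means fits of a panel with $1,\ldots,K_{\max}$ groups. We study Gaussian panels with $N$ units and $T\gg\ln N$ periods, in which a small group has $n$ units, $nT/N\to0$, and $K_{\max}$ is fixed. We obtain three results. First, with one normalized regressor and one large group, no function of the minimized sums of squares detects the small group consistently unless $n^2T/N\to\infty$, which is the rate condition of Nishi (2025). A limit theorem in total variation gives the smallest attainable error probability at this boundary. Second, in the same design, the usual information criterion attains the boundary, although K-means does not recover the group. It does so only for penalties in a narrow window around $2/(\pi T)$. Third, we construct designs with two large groups, and either group-specific slopes or grouped fixed-effects, in which no function of the fitted memberships, coefficients and sums of squares can count the small groups. When $n^2T/N\to\infty$, no such function estimates the coefficients of both large groups at rate $\sqrt{NT}$ either. Both tasks become feasible when $nT/N\to\infty$ and $n\to\infty$.

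*Keywords*: Clustering, detection boundary, information criterion, K-means, lower bound, panel data

*JEL Codes*: C23, C38

## 1 Introduction

Panel models with latent groups let coefficients differ across a few types of units and pool information within each type. The standard estimator is least squares (LS), or K-means (Lin and Ng, 2012; Bonhomme and Manresa, 2015). In applications it is computed for $K=1,\ldots,K_{\max}$ groups, and an information criterion picks one of the fits. Liu, Shang, Zhang and Zhou (2020) and Cytrynbaum (2020) analyze overspecified fits and the choice of $K$. Most of this theory is developed for groups that each hold a nonvanishing share of the $N$ units.

Nishi (2025) allows the smallest group to have size $n\asymp N^\alpha$ with $\alpha<1$. The key rate condition there is $N^{1-2\alpha}/T\to0$, which is automatic for $\alpha\ge1/2$ and can be written as
$$n^2T/N\to\infty. \tag{1}$$
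That paper also shows that an existing criterion can overlook small groups, and proposes modified criteria whose consistency is left open. Could a better penalty, or some other use of the same fits, work in shorter panels? Could it at least deliver the number of groups and valid inference under (1)? Answering these questions requires bounds that hold for all procedures at once.

We give such bounds for Gaussian panels with fixed $K_{\max}$ and $nT/N\to0$. This range overlaps with (1) for every $\alpha\in(0,1)$.

First, we consider one regressor, one large group and at most one small group. When $n^2T/N$ has a finite limit, the standardized vector of minimized sums of squared residuals (SSRs) converges in total variation to a normal law. Consequently, (1) is necessary for *any* function of the SSRs to select the number of groups consistently.

Second, (1) is sufficient in that design, and the information criterion of Bonhomme and Manresa (2015) attains it. Every penalty that works satisfies $Th_{NT}\to2/\pi$, and we find the width of the admissible window. The criterion then reports the right number of groups while K-means reports the wrong groups.

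Third, we allow a procedure to use everything K-means returns for all $K\le K_{\max}$. In designs with two large groups, a known common error variance and $n\to\infty$, the outcome is as follows.

| Task | $n^2T\ll N$ | $nT\ll N\ll n^2T$ | $N\ll nT$ |
|---|---|---|---|
| Detect a small group | impossible | possible | possible |
| Count the small groups | impossible | impossible | possible |
| Estimate the large groups at rate $\sqrt{NT}$ | possible | impossible | possible |

Thus the exponent $1-2\alpha$ cannot be improved for detection, and it must be replaced by $1-\alpha$ for counting. The middle column also shows that Theorem 1 of Nishi (2025) needs a stronger condition than (1); see Remark 2.

The closest earlier works study particular statistics. For i.i.d. data, Hartigan (1978) and Bock (1985) derive normal limits for the K-means criterion, and Engelman and Hartigan (1969) base a test on the best two-group split. The constant $2/\pi$ is familiar from this literature. Chakravarti, Balakrishnan and Wasserman (2019) study the power of such a test against fixed balanced mixtures, and Keefe and Marron (2023) address its weakness against unbalanced clusters. Bhattacharyya, Kannan and Kumar (2020) give an example in which the elbow method fails. The difficulty of K-means with unequal group sizes is well documented (Xiong, Wu and Chen, 2009). Nishi (2026) gives sufficient conditions for K-means to recover baseline slopes when some units deviate from them.

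To our knowledge, no earlier result locates the boundary for all functions of the fits. Convergence in distribution is not enough for this purpose, because a rule may change with $N$ and exploit fine relations among the SSRs. We exclude this possibility by adapting the randomized perturbation method of Davydov, Lifshits and Smorodina (1998).

Section 2 sets out the model. Sections 3 and 4 treat one and two large groups, respectively, and Section 5 concludes. Proofs are in the appendices.

**Notation**: $[N]=\{1,\ldots,N\}$. For a matrix, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $\xi$ for a standard normal variable, $\Phi$ for its law and distribution function, and $\chi^2_\nu(\Lambda)$ for the chi-square law with noncentrality $\Lambda$. The total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$; applied to random vectors, it refers to their laws. Limits are taken as $N\to\infty$, with $T$ and $n$ depending on $N$, and "w.p.a.1" means with probability approaching one.

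## 2 Model and Assumptions

### 2.1 Model and the K-means fits

For $i\in[N]$ and $t\in[T]$, we consider the model with $p$ group-specific slopes,
$$y_{it}=x_{it}'\theta_{k_i}+\varepsilon_{it}, \tag{2}$$
and the model with grouped fixed-effects (GFE) and no covariates,
$$y_{it}=\mu_{k_it}+\varepsilon_{it}. \tag{3}$$
The memberships $k_i\in[K^0]$ are nonrandom. Let $S_K$ be the SSR minimized over coefficients and over partitions into at most $K$ groups. We call the estimated groups *cells*.

The *SSR path* is $\mathbf S=(S_1,\ldots,S_{K_{\max}})$. Information criteria, elbow rules and ratio rules are functions of $\mathbf S$. The *output* $\mathcal O$ consists of $\mathbf S$ together with the minimizing partition and coefficients for every $K\le K_{\max}$. Unless stated otherwise, $K_{\max}\ge2$ is fixed.

### 2.2 Assumptions

**Assumption 1.** (a) The $\varepsilon_{it}$ are i.i.d. $N(0,\sigma^2)$. (b) In model (2), $p$ is fixed, the $x_{it}$ are nonrandom, and $\sum_tx_{it}x_{it}'=TI_p$ for every $i$. (c) $T/\ln N\to\infty$.

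**Assumption 2.** The size $n\geq1$ of a small group satisfies $nT/N\to0$.

A lower bound proved under Assumption 1 applies to every class of data generating processes that contains these designs. We measure the distance from the boundary in (1) by
$$r_N=n\sqrt{T/N}.$$

Both models reduce to ordinary K-means. In model (2), put $d=p$, $z_i=T^{-1/2}\sum_tx_{it}y_{it}$ and $m_i=\sqrt T\theta_{k_i}$, and let $w_i$ be the SSR from the time-series regression for unit $i$. In model (3), put $d=T$, $z_i=(y_{it})_{t}$, $m_i=(\mu_{k_it})_t$ and $w_i=0$. Then $z_i=m_i+\sigma e_i$, where the $e_i\sim N(0,I_d)$ and $w_i\sim\sigma^2\chi^2_{T-d}$ are all independent, and
$$S_K=\sum_iw_i+V_K,\qquad V_K=\min_{C\subset\mathbb R^d,\ |C|\le K}\ \sum_i\min_{c\in C}\|z_i-c\|^2. \tag{4}$$
The minimizing partition is almost surely unique. Its centers are the cell means, and each unit is assigned to a nearest center.

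**Remark 1.** We leave the coefficients unrestricted. In model (2), each fitted slope is an average of unit-level estimates, and these are uniformly consistent by Assumption 1(c). Restricting the slopes to a compact convex set that contains a fixed neighborhood of the true values therefore changes nothing w.p.a.1. The same observation shows that the unit-level estimates reveal well-separated groups. Our lower bounds measure what is lost by keeping only the K-means fits. They do not apply to methods that go back to unit-level data, such as that of Mugnier (2023).

## 3 Asymptotic Results in Models with One Large Group

In this section we use model (2) with $p=1$, and we fix $\Delta>0$. Under $P_0$, every slope is zero, so $K^0=1$. Under $P_1$, units $1,\ldots,n$ have slope $\sigma\Delta$ and the others have slope zero, so $K^0=2$.

### 3.1 A lower bound for all functions of the SSR path

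Among sets $C\subset\mathbb R$ with at most $K$ points, $E\min_{c\in C}(\xi-c)^2$ has a unique minimizer $C_K$. It has exactly $K$ points, and each is the conditional mean of $\xi$ on its nearest-point cell (Graf and Luschgy, 2000, Theorems 4.1 and 5.1). Define
$$f_C(x)=\max_{c\in C}(2cx-c^2),\qquad f_K=f_{C_K},\qquad g_K=Ef_K(\xi),\qquad a_K=\max C_K.$$
Then $0=g_1<g_2<\cdots<1$, with $g_2=2/\pi$ and $a_2=\sqrt{2/\pi}$. Let $a=(a_2,\ldots,a_{K_{\max}})'$, and let $\Sigma$ be the covariance matrix of $(f_2(\xi),\ldots,f_{K_{\max}}(\xi))$. We standardize the path by the invertible transformation
$$U_{N,1}=\frac{S_1-NT\sigma^2}{\sigma^2\sqrt{2NT}},\qquad U_{N,K}=\frac{S_1-S_K-N\sigma^2g_K}{\sigma^2\sqrt N}\quad(2\le K\le K_{\max}).$$

**Theorem 1.** *Consider model (2) with $p=1$. Suppose that Assumptions 1–2 hold and $r_N\to r\in[0,\infty)$.*

*(i) $\Sigma$ is positive definite. Under $P_j$, $j\in\{0,1\}$, the law of $U_N$ converges in total variation to*
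$$N\left(jr\begin{pmatrix}\Delta^2/\sqrt2\\ 2\Delta a\end{pmatrix},\ \begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}\right).$$

*(ii) Let $\widehat K$ range over all measurable functions of $\mathbf S$, which may depend on $(N,T,n,\Delta,\sigma)$. Then*
$$\inf_{\widehat K}\left\{P_0(\widehat K\ne1)+P_1(\widehat K\ne2)\right\}\to2\Phi\left(-r\Delta\sqrt{\Delta^2/8+a'\Sigma^{-1}a}\right).$$

The limit in (ii) is positive for every finite $r$. Passing to subsequences shows that a rule can be consistent under both laws only if (1) holds. When $r=0$ the limit is one, so no rule does better than a coin toss, even if $\sigma$ is known.

The intuition for the rate is as follows. Giving the small group its own center saves an amount of order $nT$. Splitting the large group saves an amount of order $N$, so K-means splits the large group. Each unit of the small group still raises the gain from that split by about $2a_K\sigma^2\Delta\sqrt T$. The total effect has order $n\sqrt T$, while the sampling error of the gain has order $\sqrt N$.

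### 3.2 The information criterion at the critical penalty

The criterion of Bonhomme and Manresa (2015), in the form studied by Nishi (2025), selects the minimizer $\widehat K(h_{NT})$ over $K\in[K_{\max}]$ of
$$\mathrm{IC}(K,h_{NT})=\frac{S_K}{NT}+(N+K)\widetilde\sigma^2h_{NT},\qquad\widetilde\sigma^2=\frac{S_{K_{\max}}}{NT-N-K_{\max}}.$$
Every positive nonrandom penalty can be written, for a unique $\beta_N>-\sqrt N$, as
$$h_{NT}=\frac{2}{\pi T}\cdot\frac{T-1}{T-g_{K_{\max}}}\left(1+\frac{\beta_N}{\sqrt N}\right). \tag{5}$$
The middle factor offsets the bias of $\widetilde\sigma^2$.

**Theorem 2.** *Consider model (2) with $p=1$. Suppose that Assumptions 1–2 hold and $r_N\to\infty$.*

*(i) $P_0(\widehat K(h_{NT})=1)\to1$ if and only if $\beta_N\to+\infty$.*

*(ii) Let $\beta_N\ge0$. If $\limsup\beta_N/r_N<\sqrt{2\pi}\,\Delta$, then $P_1(\widehat K(h_{NT})=2)\to1$. If $\liminf\beta_N/r_N>\sqrt{2\pi}\,\Delta$, then $P_1(\widehat K(h_{NT})=1)\to1$.*

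*(iii) Under $P_1$, each cell of the two-group fit contains $N/2+o_p(N)$ units.*

Taking $\beta_N=\sqrt{r_N}$ shows that (1) is sufficient. Hence, under Assumptions 1–2, **some function of the SSR path is consistent under both $P_0$ and $P_1$ if and only if $n^2T/N\to\infty$**. The choice $\beta_N=\ln N$ involves no unknown quantity and works whenever $r_N/\ln N\to\infty$. With this penalty, the criterion acts as a test of the Engelman–Hartigan type.

**Remark 2.** Take $x_{it}=1$, $n=\lfloor N^{1/3}\rfloor$ and $T=\lfloor N^{1/2}\rfloor$. Then $P_1$ satisfies Assumptions 1–3 of Nishi (2025), and part (iii) contradicts the classification consistency stated in Theorem 1(i) there. The step that fails is Lemma A.1 of that paper, which bounds a supremum over all memberships by $O_p((NT)^{-1/2})$. Assigning units by the sign of $\sum_t\varepsilon_{it}$ shows that this supremum has order at least $T^{-1/2}$.

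### 3.3 Existing choices of the penalty

Under Assumption 2, $r_N/\sqrt N\to0$. Theorem 2, applied along subsequences, therefore shows that every penalty that is consistent under both laws satisfies $Th_{NT}\to2/\pi$.

The behavior of other penalties follows from Lemma A.3, which gives $S_{K-1}-S_K=N\sigma^2(g_K-g_{K-1}+o_p(1))$ under both laws. The penalty $(\ln T)/T$ of Bai and Ng (2002) has $Th_{NT}\to\infty$ and selects one group w.p.a.1. The BIC penalty $\ln(NT)/(NT)$ has $Th_{NT}\to0$ and selects $K_{\max}$ groups w.p.a.1. So does the modified penalty $0.5\ln(NT)/N$ of Nishi (2025) when $n\ge\ln N$.

## 4 The Case of Models with Two Large Groups

We now allow any function of the output $\mathcal O$. The results cover model (2) with any $p$ and the GFE model (3).

### 4.1 The designs

Set $\sigma=1$ and fix a unit vector $u\in\mathbb R^d$. We describe unit $i$ by a scalar coefficient $b_i$ through $m_i=\sqrt T\,b_iu$. Divide the units into
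$$H=[N_H],\qquad G=[N]\setminus H,\qquad N_H=\lfloor N/(400K_{\max}^4)\rfloor.$$
In every design, $b_i=-20$ on $G$. The numerical constants are chosen for convenience. The designs differ only on $H$.

- **$Q_J$, for fixed $J\ge1$.** Let $v_i=j$ on the $j$-th block of $n$ units, $j\in[J]$, and $v_i=0$ on the rest of $H$. Put $b_i=t_J(v_i-\bar v)$, where $\bar v$ is the mean over $H$ and $t_J>0$ solves $\sum_{i\in H}b_i^2=n$. There are two large groups and $J$ small groups.
- **$Q_1^-$.** This is $Q_1$ with the signs of the $b_i$ reversed on $H$.
- **$Q_0$.** Here $b_i=0$ on $H$, so there is no small group.
- **$Q_0^{\rm het}$.** This is $Q_0$ with the error variance on $H$ raised to $1+nT/\nu$, where $\nu=N_HT-d$. It departs from Assumption 1(a) only through this variance, which tends to one.

Since $t_J\to(\sum_{j\le J}j^2)^{-1/2}$, the coefficients are bounded and distinct groups remain separated. As is usual in lower bounds, the coefficients drift slightly with $N$. Let $b^*$ be the coefficient of the large group inside $H$.

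### 4.2 Lower bounds for all functions of the output

Write $\mathrm{TV}_{\mathcal O}(Q,Q')$ for the total variation distance between the laws of $\mathcal O$ under $Q$ and $Q'$.

**Theorem 3.** *Consider model (2) or (3) with the above designs, and suppose that Assumptions 1–2 hold.*

*(i) For every fixed $J\ge2$, $\mathrm{TV}_{\mathcal O}(Q_1,Q_J)\to0$. Hence every function $\widehat K$ of $\mathcal O$ satisfies*
$$\liminf\left\{Q_1(\widehat K\ne3)+Q_J(\widehat K\ne J+2)\right\}\ge1.$$

*(ii) $\mathrm{TV}_{\mathcal O}(Q_1,Q_1^-)\to0$. Hence every function $\widehat b$ of $\mathcal O$ satisfies*
$$\liminf\max_{Q\in\{Q_1,Q_1^-\}}Q\left(|\widehat b-b^*|\ge n/N_H\right)\ge1/2.$$

*(iii) $\mathrm{TV}_{\mathcal O}(Q_1,Q_0)$ tends to zero if $r_N\to0$, and to one if $r_N\to\infty$.*

*(iv) $\mathrm{TV}_{\mathcal O}(Q_1,Q_0^{\rm het})\to0$.*

*Parts (i), (ii) and (iv) remain true for growing $K_{\max}$ if $K_{\max}^4nT/N\to0$ and $K_{\max}^5/T\to0$. In that case the share of $H$ shrinks with $N$.*

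Part (ii) holds even if $K^0=3$ is known. For fixed $K_{\max}$, the error $n/N_H$ has order $r_N/\sqrt{NT}$. Under (1), no bias correction computed from the fits can therefore restore the $\sqrt{NT}$ rate.

Conversely, the two-group fit estimates $b^*$ w.p.a.1 by a $N(0,1/(N_HT))$ variable (Lemmas B.1 and B.2). Since $b^*=O(n/N)$, this estimator is $\sqrt{NT}$-consistent and asymptotically centered normal when $r_N\to0$. In these designs, a missed small group becomes detectable at the same rate at which it begins to invalidate inference on a large group.

Part (iii) extends the detection boundary to all $p$, to GFE and to the whole output. Part (iv) shows that detection under (1) rests on exact homoskedasticity. A vanishing difference between the variances of the two large groups hides the small group throughout the range $nT/N\to0$.

**Remark 3.** The failure to count does not depend on the small share of $H$. Take $p=1$, $\sigma=1$, one large group with slope zero, and a set $H$ of $4n$ further units. Give these units either the slopes $(2,4)$ with group sizes $(2n,2n)$, or the slopes $(3-\sqrt2,\,3,\,3+\sqrt2)$ with sizes $(n,2n,n)$. By Lemma A.2 the fitted centers stay bounded, while $\min_{i\in H}z_i\to\infty$ in probability. Thus w.p.a.1 every fit keeps $H$ in one cell. The two configurations have the same mean and dispersion on $H$. By Lemma B.1, the laws of their outputs merge in total variation.

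### 4.3 Long panels

The following elementary result shows that the rate in Assumption 2 cannot be relaxed in Theorem 3.

**Proposition 1.** *Consider model (2) or (3) under Assumption 1, with $K^0\le K_{\max}$. Suppose that every group has at least $n$ units, that $nT/(N+d)\to\infty$, and that $\|m_i-m_j\|^2\ge cT$ for units in different groups and some fixed $c>0$. Let $\kappa_N/(N+d)\to\infty$ and $\kappa_N/(nT)\to0$. Then w.p.a.1, $K^0$ is the unique minimizer of $S_K+K\kappa_N$ over $[K_{\max}]$, and the fit with $K^0$ groups returns the true partition.*

For $n\to\infty$, the rate condition is equivalent to $nT/N\to\infty$. The LS coefficients then coincide w.p.a.1 with those computed from known memberships.

## 5 Conclusion

We determined how long a Gaussian panel must be for its K-means fits to carry information about small groups. In our homoskedastic designs, $N^{1-2\alpha}/T\to0$ is the exact condition for detection. With one large group and one regressor, a critically tuned information criterion attains it. Counting the small groups requires $T$ to reach order $N^{1-\alpha}$. Between these two rates, the fits may not even support $\sqrt{NT}$-consistent estimation of a large group.

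Theorem 2 shows that the lower bound is sharp. It is not a general recommendation, since its calibration uses normality and a single large group. We have not obtained the exact limit in Theorem 1 for $p\ge2$ or for growing $K_{\max}$, and we have not treated the boundary case $nT\asymp N$. For applied work with short panels, the results suggest examining unit-level residuals in addition to choosing a penalty.

## References

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bhattacharyya, C., R. Kannan and A. Kumar (2020). Algorithms for finding $k$ in $k$-means. arXiv:2012.04388.

Bock, H. H. (1985). On some significance tests in cluster analysis. *Journal of Classification* 2, 77–108.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Chakravarti, P., S. Balakrishnan and L. Wasserman (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.

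Cytrynbaum, M. (2020). Blocked clusterwise regression. arXiv:2001.11130.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Davydov, Yu. A., M. A. Lifshits and N. V. Smorodina (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Engelman, L. and J. A. Hartigan (1969). Percentage points of a test for clusters. *Journal of the American Statistical Association* 64, 1647–1648.

Graf, S. and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. *Annals of Statistics* 6, 117–131.

Keefe, T. H. and J. S. Marron (2023). Powerful significance testing for unbalanced clusters. arXiv:2308.13079.

Lin, C.-C. and S. Ng (2012). Estimation of panel data models with parameter heterogeneity when group membership is unknown. *Journal of Econometric Methods* 1, 42–55.

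Liu, R., Z. Shang, Y. Zhang and Q. Zhou (2020). Identification and estimation in panel models with overspecified number of groups. *Journal of Econometrics* 215, 574–590.

Mugnier, M. (2023). A simple and computationally trivial estimator for grouped fixed effects models. arXiv:2203.08879.

Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408.

Nishi, M. (2026). Post-clustering heterogeneity pursuit in panel data: A projection approach. arXiv:2612.28562.

Pollard, D. (1982). Quantization and the method of $k$-means. *IEEE Transactions on Information Theory* 28, 199–205.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xiong, H., J. Wu and J. Chen (2009). K-means clustering versus validation measures: A data-distribution perspective. *IEEE Transactions on Systems, Man, and Cybernetics, Part B* 39, 318–331.

## Appendix A: Proofs of Results of Section 3

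By scaling, take $\sigma=1$. Put $D=\sqrt T\Delta$, so that $z_i=e_i+D\,1\{i\le n\}$. We treat $P_0$ by setting $n=0$ and $r_N=0$. Let $B_K=S_1-S_K=V_1-V_K$ and $q=K_{\max}-1$.

We use the following fact in both appendices. By Stirling's formula and Scheffé's lemma, $\omega_\nu=(\chi^2_\nu-\nu)/\sqrt{2\nu}$ converges to $N(0,1)$ in total variation as $\nu\to\infty$. Suppose $c_N\to1$, and let $\zeta_N$ be independent of $\omega_\nu$ and converge in probability to a constant $\zeta$. Then
$$\mathrm{TV}\big(\text{law of }c_N\omega_\nu+\zeta_N\text{ given }\zeta_N,\ N(\zeta,1)\big)\stackrel{p}{\to}0. \tag{A.1}$$

**Lemma A.1.** *The functions $f_2',\ldots,f_{K_{\max}}'$ are linearly independent in $L^2(\Phi)$. Consequently, $\Sigma$ is positive definite, and there are smooth compactly supported functions $\psi_2,\ldots,\psi_{K_{\max}}$ with $E[f_K'(\xi)\psi_j(\xi)]=1\{j=K\}$.*

**Proof.** Write $C_K=\{c_1>\cdots>c_K\}$. Put $s_0=\infty$, $s_K=-\infty$ and $s_k=(c_k+c_{k+1})/2$ for $0<k<K$. Then $f_K'=2c_k$ on $(s_k,s_{k-1})$, and
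$$c_k=E[\xi\mid s_k<\xi<s_{k-1}],\qquad c_{k+1}=2s_k-c_k.$$
The conditional mean is strictly increasing in the lower endpoint. Thus $s_1$ determines $c_1,c_2,s_2,c_3,\ldots$ in turn. In particular, it determines the index $K$ at which $s_K=-\infty$. The largest jump points of $f_2',\ldots,f'_{K_{\max}}$ are therefore distinct.

In a nontrivial linear combination, consider the function with a nonzero coefficient whose largest jump lies furthest to the right. No other function cancels that jump, so the combination is not zero almost everywhere. This proves independence. It also shows that no nontrivial combination of the $f_K$ is constant, so $\Sigma$ is positive definite.

Finally, smooth compactly supported functions are dense in $L^2(\Phi)$. On such functions, the linear map $\psi\mapsto(E[f_K'(\xi)\psi(\xi)])_K$ therefore has dense range in $\mathbb R^q$, and so it is onto. ∎

The next lemma is a standard stability property (Pollard, 1982). Let $\mathcal W_2$ be the quadratic Wasserstein distance, and put $R_F(C)=\int\min_{c\in C}(x-c)^2dF(x)$.

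**Lemma A.2.** *Let $\mathcal W_2(F_l,\Phi)\to0$, and let $C^l$ minimize $R_{F_l}$ over sets of at most $K$ points. Then $C^l$ eventually has $K$ points, and its ordered points converge to those of $C_K$.*

**Proof.** Distance to a set is 1-Lipschitz, so $|R_{F_l}(C)^{1/2}-R_\Phi(C)^{1/2}|\le\mathcal W_2(F_l,\Phi)$ for every $C$. Hence $R_\Phi(C^l)\to R_\Phi(C_K)$. List $C^l$ as an ordered $K$-tuple, with repetitions if necessary, and take any subsequence that converges in $[-\infty,\infty]^K$. By Fatou's lemma, the finite limit points form a nonempty set $C$ with $R_\Phi(C)\le R_\Phi(C_K)$. By uniqueness, $C=C_K$. Since $C_K$ has $K$ points, all $K$ limits are finite and distinct. ∎

The empirical law of the $e_i$ converges to $\Phi$ in $\mathcal W_2$, because it converges weakly and so does its second moment. The empirical law of the $z_i$ is within $(nD^2/N)^{1/2}=o(1)$ of it. Thus the fitted centers $\widehat C$ converge in probability to $C_K$.

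**Lemma A.3.** *Under Assumptions 1–2, for $2\le K\le K_{\max}$,*
$$B_K=\sum_{i=1}^Nf_K(e_i)+2a_KnD+o_p(\sqrt N+nD),\qquad V_1=N+nD^2(1+o_p(1))+O_p(\sqrt N).$$

**Proof.** From (4),
$$B_K=\max_{|C|\le K}\sum_if_C(z_i)-N\bar z^2,$$
and $N\bar z^2\le2N\bar e^2+2n^2D^2/N=O_p(1)+o(nD)$.

Choose $M$ with $C_K\subset(-M,M)$. For $C\subset[-M,M]$, both $|f_C(x)|$ and $|f_C(D+x)-2D\max C|$ are at most $2M|x|+M^2$. Uniformly over such $C$, therefore,
$$\sum_if_C(z_i)=\sum_if_C(e_i)+2nD\max C+O_p(n). \tag{A.2}$$
Since $D\to\infty$, taking $C=C_K$ gives the required lower bound on $B_K$.

For the upper bound, take $C=\widehat C$, for which $\max\widehat C\stackrel p\to a_K$. The functions $f_C$ are Lipschitz in $(c_1,\ldots,c_K)\in[-M,M]^K$, with the square-integrable Lipschitz constant $2|x|+2M$. Such a class is Donsker, and its empirical process is asymptotically equicontinuous (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Hence
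$$\sum_i(f_{\widehat C}-f_K)(e_i)=N\int(f_{\widehat C}-f_K)\,d\Phi+o_p(\sqrt N).$$
The integral is nonpositive because $C_K$ is optimal. Together with (A.2), this gives the upper bound.

The second claim follows from $V_1=\sum_ie_i^2+2D\sum_{i\le n}e_i+nD^2-N\bar z^2$ and $D\sqrt n=o(\sqrt N)$. ∎

Regard $F_N(e)=(U_{N,2},\ldots,U_{N,K_{\max}})'$ as a function of $e=(e_1,\ldots,e_N)$.

**Lemma A.4.** *Suppose that Assumptions 1–2 hold and $r_N\to r<\infty$. Then $F_N(e)$ converges in total variation to $F\sim N(2r\Delta a,\Sigma)$.*

**Proof.** Convergence in distribution follows from Lemma A.3, because $nD/\sqrt N=\Delta r_N$. To strengthen it, let $\psi=(\psi_2,\ldots,\psi_{K_{\max}})'$ be as in Lemma A.1. For $\tau\in\mathbb R^q$ with $\|\tau\|\le1$, define
$$e_i^\tau=e_i+N^{-1/2}\tau'\psi(e_i),\qquad z_i^\tau=m_i+e_i^\tau.$$

*Step 1: the perturbation barely changes the law of the data.* Put $s(x)=N^{-1/2}\tau'\psi(x)$, and let $\dot s$ be its derivative. For large $N$ we have $|\dot s|\le1/2$, so $x\mapsto x+s(x)$ is a diffeomorphism. By a change of variables, the Kullback–Leibler divergence of the law of $e_i^\tau$ from $\Phi$ is
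$$E\left[\xi s(\xi)+s(\xi)^2/2-\ln(1+\dot s(\xi))\right]\le E\left[s(\xi)^2/2+\dot s(\xi)^2\right].$$
Here we used $E[\xi s(\xi)]=E[\dot s(\xi)]$ and $x-\ln(1+x)\le x^2$ for $|x|\le1/2$. The right side is $O(\|\tau\|^2/N)$. Summing over $i$ and applying Pinsker's inequality gives a constant $M_1$ such that
$$\mathrm{TV}(e^\tau,e)\le M_1\|\tau\|. \tag{A.3}$$

*Step 2: the perturbation acts on $F_N$ as a translation.* We claim that
$$\rho_N(\tau)=F_N(e^\tau)-F_N(e)-\tau$$
has Lipschitz constant $\ell_N=o_p(1)$ on the unit ball.

As a function of $\tau$, $B_K$ is the maximum of finitely many quadratic functions, one for each partition. It is therefore Lipschitz on the ball. Wherever it is differentiable, its gradient is that of the quadratic belonging to an optimal partition. Writing $\widehat c_i^{\,\tau}$ for the mean of the cell containing unit $i$, we obtain for almost every $\tau$
$$\frac{\partial}{\partial\tau_j}\frac{B_K}{\sqrt N}=\frac1N\sum_i2(\widehat c_i^{\,\tau}-\bar z^\tau)\psi_j(e_i). \tag{A.4}$$

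Uniformly in $i$ and $\tau$, $|z_i^\tau-z_i|=O(N^{-1/2})$. Thus $\sup_\tau|\bar z^\tau|=o_p(1)$. By Lemma A.2, all optimal centers converge in probability to $C_K$ uniformly in $\tau$. The cell boundaries then converge uniformly to the jump points of $f_K'$.

Fix $\eta>0$. W.p.a.1, we have $|2\widehat c_i^{\,\tau}-f_K'(e_i)|\le\eta$ for all $\tau$ and all $i>n$ such that $e_i$ is further than $\eta$ from those jump points. The remaining units form a fraction $O(\eta)+o_p(1)$ of the sample, and their terms in (A.4) are uniformly bounded w.p.a.1. Since $\eta$ is arbitrary, the law of large numbers shows that (A.4) converges in probability, uniformly in $\tau$, to $E[f_K'(\xi)\psi_j(\xi)]=1\{j=K\}$. The ball is convex, so the claim follows.

*Step 3: randomization.* Fix $\delta\in(0,1)$. Let $\Upsilon$ be uniform on the ball $\mathbb B_\delta\subset\mathbb R^q$ of radius $\delta$, independently of $e$. Condition on $e$ and suppose $\ell_N<1$. The map $\tau\mapsto\tau+\rho_N(\tau)$ sends $\mathbb B_\delta$ injectively into $\mathbb B_{(1+\ell_N)\delta}$, and its inverse is $(1-\ell_N)^{-1}$-Lipschitz. Hence $\Upsilon+\rho_N(\Upsilon)$ has a density that is supported in this larger ball and bounded by $(1-\ell_N)^{-q}/\mathrm{vol}(\mathbb B_\delta)$. Its total variation distance from $\Upsilon$ is therefore at most
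$$\left(\frac{1+\ell_N}{1-\ell_N}\right)^q-1.$$
Averaging over $e$ gives $\mathrm{TV}(F_N(e^\Upsilon),F_N(e)+\Upsilon)\to0$. With (A.3), this yields
$$\limsup\mathrm{TV}\big(F_N(e),F_N(e)+\Upsilon\big)\le M_1\delta.$$

*Step 4: conclusion.* The density of $F_N(e)+\Upsilon$ at $x$ is $P(F_N(e)\in x+\mathbb B_\delta)/\mathrm{vol}(\mathbb B_\delta)$. It converges pointwise to the density of $F+\Upsilon$, where $F$ is independent of $\Upsilon$. By Scheffé's lemma and Step 3,
$$\limsup\mathrm{TV}(F_N(e),F)\le M_1\delta+\mathrm{TV}(F+\Upsilon,F).$$
Since $\Sigma$ is positive definite, the right side tends to zero as $\delta\to0$. ∎

**Proof of Theorem 1.** (i) Write
$$U_{N,1}=\frac{\sum_iw_i-N(T-1)}{\sqrt{2NT}}+\frac{V_1-N}{\sqrt{2NT}}.$$
The sum $\sum_iw_i\sim\chi^2_{N(T-1)}$ is independent of $e$. The second term is a function of $e$, and by Lemma A.3 it converges in probability to $jr\Delta^2/\sqrt2$ under $P_j$. By (A.1), the conditional law of $U_{N,1}$ given $e$ approaches $N(jr\Delta^2/\sqrt2,1)$ in total variation, in probability. The law of $U_N$ is thus within $o(1)$ of the product of this normal law and the law of $F_N(e)$. Lemmas A.1 and A.4 complete the proof.

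(ii) The infimum equals one minus the total variation distance between the two laws of $\mathbf S$, or equivalently of $U_N$. For two normal laws with a common covariance matrix and Mahalanobis distance $\varrho$, this quantity is $2\Phi(-\varrho/2)$. By (i), it converges to this value with $\varrho^2=r^2(\Delta^4/2+4\Delta^2a'\Sigma^{-1}a)$. ∎

**Proof of Theorem 2.** The criterion minimizes $S_K+K\kappa$, where $\kappa=NTh_{NT}\widetilde\sigma^2$. By Lemma A.3,
$$S_{K_{\max}}=\sum_iw_i+V_1-B_{K_{\max}}=N(T-g_{K_{\max}})+O_p(\sqrt{NT}+nT).$$
Combining this with (5) gives
$$\kappa=\frac2\pi(N+\beta_N\sqrt N)(1+\eta_N),\qquad\eta_N=O_p\left(\frac{1+r_N}{\sqrt{NT}}\right)=o_p(1).$$
Since $B_2=O_p(N)$, dividing $B_2$ by $1+\eta_N$ changes it by $o_p(\sqrt N(1+r_N))$. By Lemma A.3, the inequality $B_2>\kappa$ is therefore equivalent to
$$\frac1{\sqrt N}\sum_i\left(f_2(e_i)-\frac2\pi\right)+\sqrt{\frac8\pi}\,\Delta r_N+o_p(1+r_N)>\frac2\pi\beta_N. \tag{A.5}$$
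The first term has a nondegenerate normal limit.

If $\beta_N\ge0$, then w.p.a.1, for every $K\ge3$,
$$S_2-S_K\le V_2=N\left(1-\frac2\pi+o_p(1)\right)<\kappa,$$
because $1-2/\pi<2/\pi$. In that case the criterion selects two groups when (A.5) holds and one group otherwise, w.p.a.1.

(i) Under $P_0$, (A.5) applies with $r_N=0$. If $\beta_N\to\infty$, its probability tends to zero. Otherwise, $\beta_N$ is bounded above along a subsequence. Along it, two groups are strictly preferred to one with probability bounded away from zero.

(ii) Divide (A.5) by $r_N$ and use $(\pi/2)\sqrt{8/\pi}=\sqrt{2\pi}$.

(iii) By Lemma A.2, the boundary between the two cells converges in probability to zero. The claim follows from the Glivenko–Cantelli theorem and $n=o(N)$. ∎

## Appendix B: Proofs of Results of Section 4

Let $\mathbf Z$, $\mathbf M$ and $\mathbf E=\mathbf Z-\mathbf M$ be the $N\times d$ matrices with rows $z_i'$, $m_i'$ and $(z_i-m_i)'$. For a given fit, let $\widehat{\mathbf M}$ be the matrix whose $i$-th row is the center of the cell containing unit $i$. We use two standard inequalities. The first is
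$$|\langle\mathbf A,\mathbf B\rangle|\le\|\mathbf A\|_{\rm op}\sqrt{\mathrm{rank}(\mathbf B)}\,\|\mathbf B\|. \tag{B.1}$$
The second states that a $k\times d$ matrix $\mathbf A$ of independent standard normal variables satisfies
$$P\left(\|\mathbf A\|_{\rm op}>\sqrt k+\sqrt d+x\right)\le e^{-x^2/2}\quad\text{for all }x>0 \tag{B.2}$$
(Davidson and Szarek, 2001, Theorem II.13).

For a nonrandom set $H\subset[N]$, let $\mathcal O^H$ be the output obtained when only partitions that keep $H$ inside one cell are allowed. Define
$$R_H=\sum_{i\in H}\left(w_i+\|z_i-\bar z_H\|^2\right),$$
where a bar with subscript $H$ denotes the mean over $H$.

**Lemma B.1.** *$\mathcal O^H$ is a function of $\bar z_H$, $R_H$ and the data outside $H$. Suppose the errors on $H$ are i.i.d. $N(0,s^2)$ and independent of the other errors. Then these three objects are independent, and*
$$\bar z_H\sim N(\bar m_H,s^2I_d/|H|),\qquad R_H\sim s^2\chi^2_{|H|T-d}\Big(s^{-2}\sum_{i\in H}\|m_i-\bar m_H\|^2\Big).$$

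**Proof.** If all of $H$ is assigned to a center $c$, its contribution to the SSR is $R_H+|H|\,\|\bar z_H-c\|^2$. This proves the first claim. The rest follows by decomposing a normal sample into its mean and the deviations from it. The degrees of freedom are $|H|(T-d)+(|H|-1)d$. ∎

**Lemma B.2.** *Suppose that Assumptions 1(b)–(c) hold, $K_{\max}^4nT/N\to0$ and $K_{\max}^5/T\to0$. Under each design of Section 4.1, w.p.a.1, $H$ is a cell of the optimal partition for every $K\in\{2,\ldots,K_{\max}\}$.*

**Proof.** Let $\mathbf M_*$ have rows $-20\sqrt Tu'$ on $G$ and zero on $H$, so that $\|\mathbf M-\mathbf M_*\|^2\le nT$. Let $\mathbf Z_H$ collect the rows of $\mathbf Z$ in $H$, and put $\delta=1/(2K_{\max})$. The rate conditions give $d\le nT=o(N_H)$. The following events hold w.p.a.1.

- (E1) Every $z_i$ is within $4\sqrt T$ of its row of $\mathbf M_*$.
- (E2) $\|\mathbf Z-\mathbf M_*\|_{\rm op}\le2\sqrt N$ and $\|\mathbf Z_H\|_{\rm op}^2\le2N_H$.
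- (E3) Every interval of length $\delta$ contains the first coordinates of at most $\delta N/2$ of the $z_i$ with $i\in G$.

For (E1), we have $|b_i|\le2$ on $H$ for large $N$. Also, $\max_i\|z_i-m_i\|\le2\sqrt T$ w.p.a.1, by (B.2), a union bound and Assumption 1(c). Event (E2) follows from (B.2). Event (E3) holds because the normal density is below $0.4$, while the uniform error of the empirical distribution function is $O_p(N^{-1/2})=o_p(\delta)$. None of these events depends on $K$, and the rest of the argument is deterministic.

*No cell meets both $G$ and $H$.* Since $K\ge2$, optimality gives $\|\mathbf Z-\widehat{\mathbf M}\|\le\|\mathbf Z-\mathbf M_*\|$. By (B.1) and (E2),
$$\|\widehat{\mathbf M}-\mathbf M_*\|^2\le2\langle\mathbf Z-\mathbf M_*,\widehat{\mathbf M}-\mathbf M_*\rangle\le4\sqrt{(K+1)N}\,\|\widehat{\mathbf M}-\mathbf M_*\|.$$
Thus $\|\widehat{\mathbf M}-\mathbf M_*\|^2\le16(K+1)N<TN_H$ for large $N$, where we used $K_{\max}^5=o(T)$. Both $G$ and $H$ have at least $N_H$ units. Hence each of the two distinct rows of $\mathbf M_*$ has a fitted center within distance $\sqrt T$.

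By (E1), the center nearest to $z_i$ is within $5\sqrt T$ of $z_i$, and so within $9\sqrt T$ of row $i$ of $\mathbf M_*$. The two distinct rows are $20\sqrt T$ apart, so no center serves both $G$ and $H$.

*$H$ is not divided.* Suppose that $H$ consists of two or more cells. Let $\Pi$ be the orthogonal projection onto the span of their indicator vectors. Merging these cells raises the SSR by at most
$$\|\Pi\mathbf Z_H\|^2\le K_{\max}\|\mathbf Z_H\|_{\rm op}^2\le\frac{N}{200K_{\max}^3},$$
and it frees at least one center.

The largest cell $A\subset G$ has $|A|\ge\delta N$. For $i\in A$, let $\widetilde z_i$ be the first coordinate of $z_i$ minus its mean over $A$. By (E3), at least half of the $\widetilde z_i$ exceed $\delta/2$ in absolute value. Therefore $x=|A|^{-1}\sum_{i\in A}|\widetilde z_i|\ge\delta/4$. Split $A$ by the sign of $\widetilde z_i$, and move the first coordinate of the center by $\pm x$ in the two parts. This lowers the SSR by
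$$|A|x^2\ge\frac{\delta^3N}{16}=\frac{N}{128K_{\max}^3}.$$
The gain exceeds the cost of merging, which contradicts optimality. ∎

**Proof of Theorem 3.** For fixed $K_{\max}$, the conditions of Lemma B.2 follow from Assumptions 1–2. By that lemma, $\mathcal O=\mathcal O^H$ w.p.a.1 under every design. The data on $G$ have the same law in all designs. By Lemma B.1, $\mathrm{TV}_{\mathcal O}$ is therefore bounded by $o(1)$ plus the distances between the laws of $\bar z_H$ and between the laws of $R_H$.

(i) Under every $Q_J$ with $J\geq1$, we have $\bar m_H=0$ and $\sum_{i\in H}\|m_i\|^2=nT$. Hence
$$\bar z_H\sim N(0,I_d/N_H),\qquad R_H\sim\chi^2_\nu(nT), \tag{B.3}$$
whatever the value of $J$. This proves the first claim. The second follows because the events $\{\widehat K=3\}$ and $\{\widehat K=J+2\}$ are disjoint.

(ii) The laws (B.3) also hold under $Q_1^-$. The two values of $b^*$ are $\mp t_1n/N_H$, where $t_1=(1-n/N_H)^{-1/2}\ge1$. The two events $\{|\widehat b-b^*|<n/N_H\}$ are therefore disjoint. Their probabilities under the respective designs sum to at most $1+o(1)$.

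(iii) Under $Q_1$, $R_H$ has the law of the independent sum $\chi^2_{\nu-1}+(\xi+\sqrt{nT})^2$. The second term equals $nT+o_p(\sqrt\nu)$. By (A.1),
$$\frac{R_H-\nu-nT}{\sqrt{2\nu}}\to N(0,1)\quad\text{in total variation}. \tag{B.4}$$
Under $Q_0$, $\bar z_H$ has the law in (B.3) and $R_H\sim\chi^2_\nu$. If $r_N\to0$, then $nT/\sqrt\nu\to0$, so (B.4) holds under $Q_0$ as well. This proves the first claim.

Now let $r_N\to\infty$. W.p.a.1, $S_2$ equals the SSR of the partition $\{G,H\}$. This SSR has law $\chi^2_{NT-2d}$ under $Q_0$ and $\chi^2_{NT-2d}(nT)$ under $Q_1$. The means differ by $nT=r_N\sqrt{NT}$, and both standard deviations are $O(\sqrt{NT})$. By Chebyshev's inequality, comparing $S_2$ with $NT-2d+nT/2$ separates the two designs with vanishing error.

(iv) Put $s^2=1+nT/\nu$, so that $s^2-1=O(n/N_H)$. Under $Q_0^{\rm het}$, the left side of (B.4) has the law of $s^2\omega_\nu$, so (B.4) holds by (A.1). The Kullback–Leibler divergence between the two laws of $\bar z_H$ is
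$$\frac d2\left(s^2-1-\ln s^2\right)\le\frac d4(s^2-1)^2=O(Tn^2/N_H^2)\to0.$$
Pinsker's inequality completes the proof.

Only part (iii) used that $K_{\max}$ is fixed. The other parts need only Lemma B.2 and $nT=o(N_H)$. ∎

**Proof of Proposition 1.** By (B.2), $\|\mathbf E\|_{\rm op}^2=O_p(N+d)$. For every $K\le K_{\max}$, the matrix $\widehat{\mathbf M}-\mathbf M$ has rank at most $2K_{\max}$. By (B.1),
$$V_K-\|\mathbf E\|^2=\|\widehat{\mathbf M}-\mathbf M\|^2-2\langle\mathbf E,\widehat{\mathbf M}-\mathbf M\rangle\ge\frac12\|\widehat{\mathbf M}-\mathbf M\|^2-4K_{\max}\|\mathbf E\|_{\rm op}^2. \tag{B.5}$$
Moreover, $V_{K^0}\le\|\mathbf E\|^2$.

For $K>K^0$, (B.5) gives $S_{K^0}-S_K=O_p(N+d)=o_p(\kappa_N)$. For $K<K^0$, some true center is at distance at least $\sqrt{cT}/2$ from all fitted centers. Hence $S_K-S_{K^0}\ge cnT/8-O_p(N+d)$, which exceeds $K_{\max}\kappa_N$ w.p.a.1. This proves the first claim.

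For $K=K^0$, (B.5) gives $\|\widehat{\mathbf M}-\mathbf M\|^2=o_p(nT)$. Each true center $m_{(k)}$ therefore has a fitted center $\widehat m_{(k)}$ within distance $o_p(\sqrt T)$. By separation, this matching is a bijection w.p.a.1.

Take $k\ne l$ and put $v=m_{(k)}-m_{(l)}$. We have $\max_i\|e_i\|=O_p(\sqrt T)$ and $\max_i|e_i'v|=O_p(\|v\|\sqrt{\ln N})=o_p(\|v\|^2)$. Uniformly over units $i$ in group $k$,
$$\|z_i-\widehat m_{(l)}\|^2-\|z_i-\widehat m_{(k)}\|^2=\|v\|^2+2\sigma e_i'v+o_p(\|v\|^2)=\|v\|^2(1+o_p(1)).$$
Thus w.p.a.1 every unit is assigned to the center of its own group. ∎
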